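# Optimal Trade-off between Worst-Case and Fixed-Function Regret for Gaussian Process Bandits with Squared Exponential Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case regret of Gaussian process (GP) bandits with the squared exponential (SE) kernel in dimension $d$ is $\Omega(\sqrt{TL_T^d})$, where $L_T=\ln T/\ln\ln T$. The hard functions behind this bound change with the horizon $T$, so it does not say what an algorithm pays on one fixed function. We show that this cost is governed by the dimension $m$ of the set of maximizers. Under a worst-case guarantee of $\sqrt T(\ln T)^{\beta+o(1)}$, the optimal regret on such functions is $\sqrt T(\ln T)^{\max\{m-\beta,0\}+o(1)}$, and one algorithm attains it for all $m$ at once. The result holds on the hypersphere and the hypercube, and we determine the trade-off up to constant factors when the set of maximizers is algebraic. For example, every minimax-optimal algorithm has regret $\Omega(\sqrt{TL_T^{d-2}})$ on the single function $-cx_1^2$ on the hypersphere, and this order is attained for $d\ge2$. Minimax optimality is compatible with $O(\sqrt T)$ regret on every fixed function if and only if $d=1$.

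## 1 Introduction

In the frequentist GP bandit problem, a learner maximizes a function of bounded norm in a reproducing kernel Hilbert space (RKHS) from $T$ noisy evaluations. For the SE kernel, Iwazaki (2026) proved a worst-case lower bound of $\Omega(\sqrt{TL_T^d})$ on the hypersphere $\mathbb S^d$. Ma and Scarlett (2026) obtained the same bound on the hypercube, together with an upper bound that is larger by $\sqrt{\ln T}$. The dimension enters these rates only through the factor $L_T^{d/2}$.

Both lower bounds use functions of amplitude $T^{-1/2+o(1)}$, chosen anew for each horizon. A user of the algorithm has a single function. Does the dimension-dependent factor ever appear on a fixed function, and if so, what determines its exponent? The question requires some restriction on the algorithm, which could otherwise guess the maximizer. We impose the restriction under which these algorithms are designed, a worst-case regret bound $O(U_T)$, and determine what it costs.

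**Contributions.**

- We prove a lower bound at each individual function. If the maximizers of $f$ contain an $m$-dimensional manifold with some transverse curvature, every algorithm with worst-case regret $O(U_T)$ has regret $\Omega(TL_T^m/U_T)$ on $f$ (Theorem 3.1). In particular, an algorithm that is optimal up to dimension-independent logarithms suffers Iwazaki's bound, up to such logarithms, on one quadratic on the hypersphere.
- We give an algorithm that matches this bound in the exponent of $\ln T$, up to an unavoidable additive $\sqrt T$. It needs no knowledge of $m$ and covers every function in the RKHS ball, however singular its set of maximizers (Theorem 3.2).
- We characterize the attainable pairs of worst-case and fixed-function rates up to constants, for the SE kernel with algebraic sets of maximizers and for the rational quadratic (RQ) kernel on the hypersphere with no restriction (Theorem 3.3). The smallest attainable $U_T$ has the order of Iwazaki's bound, so its $\ln\ln T$ factor is essential, as he conjectured.
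- We show that a minimax-optimal algorithm can have $O(\sqrt T)$ regret on every fixed function exactly when $d=1$ for the SE kernel, and exactly when $d\le2$ for the RQ kernel (Theorem 3.4).

*Table 1. Cumulative regret for the SE kernel. The last column concerns fixed functions with an $m$-dimensional algebraic set of maximizers, $m<d$.*

| | Worst case | Fixed function |
|---|---|---|
| Existing lower bound | $\Omega(\sqrt{TL_T^d})$ | not addressed |
| Existing upper bound (hypercube) | $O(\sqrt{TL_T^d\ln T})$ | $O(\sqrt{TL_T^d\ln T})$ |
| **Ours**, minimax-optimal algorithms | $\Theta(\sqrt{TL_T^d})$ | $\Theta(\sqrt T+\sqrt T\,L_T^{m-d/2})$ |
| **Ours**, any feasible guarantee | $O(U_T)$ | $\Theta(\sqrt T+TL_T^m/U_T)$ |

**Limitations.** For the SE kernel and a non-algebraic set of maximizers, our bounds differ by a factor of at most $(\ln\ln T)^m$. Theorem 3.4 shows that some loss is real, but we do not determine its size. Our algorithm knows $T$ and is not designed to be computationally efficient.

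### 1.1 Related Works

**Worst-case bounds.** Lower bounds for the SE kernel go back to Scarlett et al. (2017) and Cai and Scarlett (2021). We take from Iwazaki (2026) the observation that the RKHS can afford localized polynomials of degree of order $L_T$. Upper bounds of order $\sqrt{T\gamma_T}$, up to logarithms, are due to Valko et al. (2013) and Camilleri et al. (2021), among others. Here $\gamma_T$ is the maximum information gain, which is $\Theta(L_T^d\ln T)$ on the hypercube (Iwazaki, 2026; Janz et al., 2026).

**Instance-dependent bounds.** The closest work is Shekhar and Javidi (2022). In the spirit of Lai and Robbins (1985), they also bound the regret at one function for algorithms with a worst-case guarantee. They treat Matérn kernels, using compactly supported perturbations, which the SE RKHS does not contain. Their upper bounds also hide the logarithms that concern us. Y. Wang et al. (2018) study local minimax rates in Hölder classes, and Lattimore (2015) finds a regret frontier for finitely many arms.

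**Techniques.** Relaxing confidence levels in late phases is an idea of Audibert and Bubeck (2009) and Auer and Ortner (2010), used for linear bandits by K. Wang (2026). Our designs are a regularized form of the determinant local search of Bhaskara et al. (2023). Bos and Vianello (2019) and Dai and Prymak (2024) obtain small norming sets for polynomials from measures whose Christoffel functions at degrees $n$ and $2n$ are comparable. Lemma 4.3 uses their argument, after constructing such a measure on an arbitrary finite set. The comparison of information with regret near a quadratic maximum appears in Keskin and Zeevi (2014). Selecting the first closed class consistent with the data follows Dembo and Peres (1994).

## 2 Preliminaries

### 2.1 Basic Problem Description

We consider two kernels, with fixed parameters $\theta,\nu>0$.

- **SE:** $k(x,y)=\exp(-\|x-y\|^2/\theta)$ on $\mathcal X=\mathbb S^d$ or $[-1,1]^d$. Here $L_T=\ln T/\ln\ln T$.
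- **RQ:** $k(x,y)=(1+\|x-y\|^2/\theta)^{-\nu}$ on $\mathcal X=\mathbb S^d$. Here $L_T=\ln T$.

Let $\mathcal H(B)=\{f:\|f\|_k\le B\}$. At step $t\le T$ the learner chooses $x_t\in\mathcal X$ and observes $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Algorithms may be randomized and may depend on $T,k,B,\sigma$. Define

$$\Delta_f=\max_{\mathcal X} f-f,\qquad Z_f=\{x\in\mathcal X:\Delta_f(x)=0\},$$

$$\mathcal R_T(f)=\mathbb E_f\sum_{t\le T}\Delta_f(x_t),\qquad \mathcal R_T^{\max}=\sup_{f\in\mathcal H(B)}\mathcal R_T(f).$$

Asymptotics are for $T\to\infty$ with $d,k,B,\sigma$ fixed, and $O_f$ allows the constant to depend on $f$. The letters $c,C$ denote positive constants that do not depend on $T$.

For a stopping time $\tau\le T$ and an event $H$ determined by time $\tau$, the chain rule for relative entropy and Pinsker's inequality give

$$|\mathbb P_f(H)-\mathbb P_g(H)|\le\frac1{2\sigma}\Big(\mathbb E_f\sum_{t\le\tau}(f-g)(x_t)^2\Big)^{1/2}.\tag{1}$$

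We also use the MOSS algorithm. On $K$ arms with gaps at most $G$, its expected regret after $n\ge K$ rounds is at most $39\sigma\sqrt{Kn}+GK$ (Lattimore and Szepesvári, 2020, Theorem 9.1).

### 2.2 Power Series Representation

Both kernels have the form $k(x,y)=\psi(x)\psi(y)\sum_na_n(x^\top y)^n$ on $\mathcal X$:

$$\text{SE: }\ \psi(x)=e^{-\|x\|^2/\theta},\ \ a_n=\frac{(2/\theta)^n}{n!};\qquad \text{RQ: }\ \psi=1,\ \ a_n=\Big(\frac{\theta}{\theta+2}\Big)^{\nu}\binom{n+\nu-1}{n}\Big(\frac2{\theta+2}\Big)^n.$$

For a power series $F=\sum_\alpha c_\alpha x^\alpha$, put $\|F\|_\circ^2=\sum_\alpha c_\alpha^2\,\alpha!/(|\alpha|!\,a_{|\alpha|})$. By the feature representation of an RKHS, $\|f\|_k$ is the minimum of $\|F\|_\circ$ over all $F$ with $f=\psi F$ on $\mathcal X$.

### 2.3 Summary of Facts on Analytic Sets

Every $f\in\mathcal H(B)$ is real-analytic near $\mathcal X$ (Lemma C.1), so $Z_f$ is a compact semianalytic set. Let $m(f)$ be its dimension, which is at most $d-1$ unless $f$ is constant. We call $Z_f$ *algebraic* if it is contained in a real algebraic set of dimension $m(f)$. Finite sets and finite unions of affine sections of $\mathcal X$ are examples. We use four classical facts.

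- **(F1)** There is an integer $r\ge1$ with $\operatorname{dist}(x,Z_f)\le r\Delta_f(x)^{1/r}$ on $\mathcal X$. This is the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4).
- **(F2)** $Z_f$ is the image of a compact real-analytic manifold of dimension $m(f)$ under a real-analytic map (ibid., Theorem 0.1). Hence it is a finite union of sets $\zeta_j([-1,1]^{m(f)})$, with each $\zeta_j$ analytic near the cube.
- **(F3)** A function that is holomorphic and bounded by $1$ on a fixed complex neighborhood of $[-1,1]^m$ is within $Ce^{-cn}$ of a polynomial of degree $n$ on that cube. This is Bernstein's theorem.
- **(F4)** The polynomials of degree at most $n$, restricted to a real algebraic set of dimension $m$, form a space of dimension $O(n^m)$ (Cox et al., 2015, Chapter 9).

## 3 Trade-off between Worst-Case and Fixed-Function Regret

Throughout, $U_T$ and $V_T$ are sequences with $1\le U_T\le T^{2/3}$ and $V_T\ge1$. Larger $U_T$ are of no further interest, because the term $\sqrt T$ below already dominates. Every point of $\mathbb S^d$ counts as interior. The proofs are in Appendix B.

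**Theorem 3.1 (Lower bound at a fixed function).** *Let $\|f\|_k<B$. Suppose that $Z_f$ contains an $m$-dimensional $C^1$ submanifold through an interior point at which the Hessian of $f$ on $\mathcal X$ is not zero. Then every algorithm with $\mathcal R_T^{\max}=O(U_T)$ satisfies*

$$\mathcal R_T(f)=\Omega_f\big(TL_T^m/U_T\big).$$

The bound holds at all large horizons. For $0\le m\le d-1$, $|b|\le1/2$ and a small constant $c_0>0$, it applies to

$$f_{m,b}(x)=-c_0\psi(x)\Big((x_1-b)^2+\sum_{i=2}^{d-m}x_i^2\Big).\tag{2}$$

These functions are quadratics on the hypersphere, where $\psi$ is constant.

**Theorem 3.2 (One algorithm for all functions).** *Suppose that $U_T=\Omega(\sqrt{TL_T^d})$. There is an algorithm with $\mathcal R_T^{\max}=O(U_T)$ such that, for every $f\in\mathcal H(B)$,*

$$\mathcal R_T(f)=O_f\big(\sqrt T+T(\ln T)^{m(f)}/U_T\big).$$

*If $Z_f$ is algebraic, the same algorithm satisfies this bound with $L_T$ in place of $\ln T$.*

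Call a pair $(U_T,V_T)$ *attainable on* $\mathcal F\subset\mathcal H(B)$ if some algorithm has $\mathcal R_T^{\max}=O(U_T)$ and $\mathcal R_T(f)=O_f(V_T)$ for every $f\in\mathcal F$.

**Theorem 3.3 (The frontier).** *Let $0\le m\le d-1$, and let $\mathcal F$ be the set of $f\in\mathcal H(B)$ with $m(f)=m$. For the SE kernel, require also that $Z_f$ be algebraic. Then $(U_T,V_T)$ is attainable on $\mathcal F$ if and only if*

$$U_T=\Omega\Big(\sqrt{TL_T^d}\Big),\qquad V_T=\Omega(\sqrt T),\qquad U_TV_T=\Omega(TL_T^m).\tag{3}$$

*Without the algebraicity requirement, these conditions remain necessary, and they are sufficient once $L_T^m$ is replaced by $(\ln T)^m$.*

The exponent in the abstract follows from $L_T=(\ln T)^{1+o(1)}$. For minimax-optimal algorithms the threshold in (3) lies at half the dimension: the guarantee is free when $m\le d/2$, and it costs a factor $L_T^{m-d/2}$ otherwise.

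**Theorem 3.4 (When both rates can be optimal).** *The pair $(\sqrt{TL_T^d},\sqrt T)$ is attainable on all of $\mathcal H(B)$ if and only if $d=1$ for the SE kernel, and if and only if $d\le2$ for the RQ kernel.*

## 4 Proof Overview

The lemmas of this section are proved in Appendix A.

### 4.1 Hard Alternatives to a Fixed Function

A worst-case guarantee forces the algorithm to test every perturbation that would raise the maximum noticeably.

**Lemma 4.1 (Forced exploration).** *Let $\epsilon\ge8\max\{\mathcal R_T^{\max},\sigma\sqrt T\}/T$. Suppose that $f,f+q\in\mathcal H(B)$ and that $q(x)\ge\Delta_f(x)+\epsilon$ at some $x\in\mathcal X$. Then, for every stopping time $\tau\le T$ with $\mathbb P_f(\tau<T)\le1/8$,*

$$\mathbb E_f\sum_{t\le\tau}q(x_t)^2\ge\sigma^2/16.$$

A bump of height $\epsilon$ placed on $Z_f$ can be tested at no cost, by sampling on $Z_f$. We therefore use $q_z\approx\sqrt\epsilon\,p_zh$, where $h$ is a derivative of $f$ and $p_z$ is a polynomial bump of width about $1/L_T$. This perturbation moves the ridge of maximizers sideways and raises it by about $\epsilon$. Since $h^2\le C\Delta_f$, all information about it must be paid for in regret. There are about $L_T^m$ such perturbations, and testing each costs about $1/\epsilon$.

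### 4.2 Elimination without a Union Bound

A matching algorithm cannot afford a union bound over the domain. We avoid one by using the multiplicative structure of polynomials. For a space $\mathcal V$ of functions, let $\mathcal V^j$ be the span of the products of $j$ of its elements. Put $\kappa=4^{2d+2}$ and $\lambda=\kappa+1$.

**Definition 4.2.** A linear space $\mathcal V$ of real functions on a finite set $A$ is *doubling* if $1\in\mathcal V$ and $\dim\mathcal V^4|_S\le\kappa\dim\mathcal V|_S$ for every $S\subset A$.

Polynomial spaces are doubling on every finite set (Lemma C.3). The next lemma splits such a set into cells, each of which is no harder to estimate than a single arm.

**Lemma 4.3 (Partition).** *Let $\mathcal V$ be doubling on $A$. There is a partition of $A$ into at most $2\kappa\dim\mathcal V$ cells, and a probability measure $\pi_Q$ on $A$ for each cell $Q$, such that*

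$$\max_{x\in Q}p(x)^2\le\lambda^2\int p^2\,d\pi_Q\qquad\text{for all }p\in\mathcal V.$$

**Lemma 4.4 (Search).** *Let $\mathcal V$ be doubling on a finite set $A\subset\mathcal X$, and let $\epsilon\in[1/T,1]$. There is a procedure that queries points of $A$, returns some $\hat x\in A$, and has the following property. Suppose that $f\in\mathcal H(B)$ is within $T^{-2}$ of an element of $\mathcal V$ on $A$, and that the procedure is interrupted after at most $T$ queries. Then its expected regret against $\max_Af$ is at most $C\dim\mathcal V/\epsilon$, and*

$$\mathbb E\big[(\max\nolimits_Af-f(\hat x))\,\mathbf 1\{\text{it finishes}\}\big]\le C\epsilon.$$

*The constant $C$ depends only on $d,B,\sigma$.*

### 4.3 The Algorithm

Fix a finite $1/T$-net $\mathcal X_T\subset\mathcal X$. For $A\subset\mathcal X_T$, let $D(A)$ be the least dimension of a doubling space on $A$ that approximates every element of $\mathcal H(B)$ within $T^{-2}$. Write $\mathrm{Search}(A,\epsilon)$ for the procedure of Lemma 4.4 run with such a space.

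**Lemma 4.5 (Dimension near the maximizers).** *Fix $c>0$.*

1. *$D(A)=O(L_T^d)$ for every $A\subset\mathcal X_T$.*
2. *If $A$ lies within distance $T^{-c}$ of one point of $\mathcal X$, then $D(A)=O(1)$.*
3. *If $A$ lies within distance $T^{-c}$ of $Z_f$, then $D(A)=O_f((\ln T)^{m(f)})$. If moreover $Z_f$ is algebraic, then $D(A)=O_f(L_T^{m(f)})$.*

Let $\eta=T^{-1/(10d)}$, and let $\mathcal G_r$ be the set of continuous functions on $\mathcal X$ that satisfy the inequality in (F1) with the integer $r$. The algorithm runs the following stages, stopping when the horizon is reached.

1. **Estimate.** Query each point of a $T^{-1/(4d)}$-net of size $O(T^{1/4})$ exactly $\lceil T^{1/4}\rceil$ times. Let $\hat f(x)$ be the sample mean at the net point nearest to $x$. Put $A=\{x\in\mathcal X_T:\hat f(x)\ge\max_{\mathcal X_T}\hat f-2\eta\}$. Let $\hat r$ be the least $r$ for which $\hat f$ has uniform distance at most $\eta$ from $\mathcal G_r$, or $\hat r=1$ if there is none.
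2. **Secure the guarantee.** Run $\mathrm{Search}(A,U_T/T)$ to obtain $\hat x$.
3. **Refine locally.** Put $A'=\{x\in\mathcal X_T:\|x-\hat x\|\le\eta^{1/(2\hat r)}\}$. Run $\mathrm{Search}(A',\sqrt{D(A')/T})$, and query its output in all remaining steps.

Stage 2 explores the whole ridge, but only to the accuracy that the guarantee requires. Stage 3 reaches accuracy of order $T^{-1/2}$ near a single point of the ridge.

## 5 Discussion

The two thresholds in Theorem 3.4 differ because of the factor $\ln\ln T$. On a curve $x_2=b(x_1)$ of degree $\ell$, polynomials of degree $n$ in two variables reproduce polynomials of degree about $\ell n$ in $x_1$. The coefficients grow by a factor $C^n$ in the process. This is negligible against the SE norm of a polynomial of degree $n$, which can be as large as $n^{\Theta(n)}$, but not against the RQ norm. Curves of high degree therefore carry more SE bumps than lines do.

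Two questions remain. The first is the exact power of $\ln\ln T$ for the SE kernel when $Z_f$ is not algebraic. The second is whether the Hessian condition in Theorem 3.1 can be dropped for nonconstant functions on the hypersphere.

## 6 Conclusion

The dimension-dependent logarithms of SE kernel bandits do occur on fixed functions, and they are the price of a worst-case guarantee. Their exponent is the amount by which the dimension of the set of maximizers exceeds the exponent in the guarantee.

## A Proofs of Lemmas in Section 4

For a space $\mathcal V$ and a measure $\mu$ on a finite set, let $G_{\mathcal V}(\mu)$ be the Gram matrix in $L^2(\mu)$ of a fixed basis. When it is nonsingular, let $K_{\mathcal V}^\mu$ be the reproducing kernel of $\mathcal V$ for this inner product. Thus $K_{\mathcal V}^\mu(x,x)=\max\{p(x)^2:p\in\mathcal V,\ \int p^2d\mu\le1\}$.

### A.1 Proof of Lemma 4.1

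Under $f+q$, the regret at step $t$ is at least $\epsilon-q(x_t)$. By Markov's inequality, the total regret is at most $T\epsilon/2$ with probability at least $3/4$. On that event $\sum_tq(x_t)\ge T\epsilon/2$, and hence $\sum_tq(x_t)^2\ge T\epsilon^2/4\ge\sigma^2$. The event

$$H=\Big\{\tau=T,\ \sum_{t\le\tau}q(x_t)^2<\sigma^2\Big\}$$

therefore has $\mathbb P_{f+q}(H)\le1/4$.

If the conclusion failed, Markov's inequality would give $\mathbb P_f(H)\ge1-1/8-1/16$, while (1) would give $|\mathbb P_f(H)-\mathbb P_{f+q}(H)|\le1/8$. These bounds are incompatible. ∎

### A.2 Proof of Lemma 4.3

**A measure with comparable kernels.** Let $D=\dim\mathcal V$, let $\omega>0$ be any function on $A$, and put $\mathcal W=\{p/\omega:p\in\mathcal V^2\}$. For $\mu\in[1,\infty)^A$, define

$$\Phi(\mu)=\ln\det G_{\mathcal W}(\mu)-\lambda\ln\det G_{\mathcal V}(\mu).$$

By the Cauchy–Binet formula, $\det G_{\mathcal V}(\mu)=\sum_Ic_I\prod_{x\in I}\mu(x)$. Here $c_I>0$, and $I$ ranges over the subsets of $A$ whose point evaluations form a basis of the dual of $\mathcal V$. The largest product is found by choosing points greedily in decreasing order of $\mu$. With $S_t=\{x:\ln\mu(x)>t\}$, it follows that

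$$\ln\det G_{\mathcal V}(\mu)=\int_0^\infty\dim\mathcal V|_{S_t}\,dt+O(1),$$

where the $O(1)$ term is bounded uniformly in $\mu$. The same holds for $\mathcal W$.

For nonempty $S$, the doubling property and $\mathcal V^2\subset\mathcal V^4$ give $\dim\mathcal W|_S-\lambda\dim\mathcal V|_S\le-1$. Hence $\Phi(\mu)\le-\max_x\ln\mu(x)+O(1)$, so $\Phi$ attains its maximum. Every coordinate of $\mu$ can be increased, so at a maximizer every partial derivative is nonpositive:

$$K_{\mathcal W}^\mu(x,x)\le\lambda K_{\mathcal V}^\mu(x,x)\qquad(x\in A).$$

The entries of both Gram matrices are integrals of functions in $\mathcal V^2+\omega^{-2}\mathcal V^4$, a space of dimension at most $2\kappa D$. By Carathéodory's theorem for cones, we may replace $\mu$ by a nonnegative measure on at most $2\kappa D$ points with the same Gram matrices. For this measure and all $p,u\in\mathcal V$,

$$\Big(\frac{pu}{\omega}\Big)(x)^2\le\lambda K_{\mathcal V}^\mu(x,x)\int\Big(\frac{pu}{\omega}\Big)^2d\mu.\tag{4}$$

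**First application.** Take $\omega=1$ and write $K=K_{\mathcal V}^\mu$. Put $\omega_1(x)=K(x,x)^{1/2}$, which is positive since $1\in\mathcal V$. Define

$$u_s=K(s,\cdot)/\omega_1(s),\qquad \chi(x,s)=\frac{K(x,s)}{\omega_1(x)\omega_1(s)}.$$

Then $\pi_s=u_s^2\mu$ is a probability measure, and (4) with $u=u_s$ gives$$p(x)^2\chi(x,s)^2\le\lambda\int p^2d\pi_s.\tag{5}$$

**Second application.** Take $\omega=\omega_1$, and let $\mu'$ be the resulting measure, with support $S'$. Using $u=K_{\mathcal V}^{\mu'}(x,\cdot)$ in (4), we obtain

$$(p/\omega_1)(x)^2\le\lambda\max_{s\in S'}(p/\omega_1)(s)^2.$$

With $p=u_x$, this says that $\chi(x,s)^2\ge1/\lambda$ for some $s\in S'$. Assign each $x$ to one such $s$. This defines at most $2\kappa D$ cells, and (5) gives the required inequality on each. ∎

### A.3 Proof of Lemma 4.4

By (1), changing the reward by $T^{-2}$ changes the law of the first $T$ observations by $O(T^{-3/2})$ in total variation. This affects neither bound. We may therefore assume that the reward is some $g\in\mathcal V$ with $|g|\le B+1$, and analyze the uninterrupted procedure. Put $\Delta=\max_Ag-g$, $D=\dim\mathcal V$ and $J=\lceil\log_2(1/\epsilon)\rceil$.

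**Procedure.** Start from $A_0=A$ and $\mu_{-1}=0$. Phase $i=0,\dots,J$ has four steps.

1. Choose a multiset $S_i$ of points of $A_i$ that maximizes $2^{-|S_i|}\det G_{\mathcal V}(\mu_i)$, where $\mu_i=\mu_{i-1}+4^i\sum_{s\in S_i}\delta_s$. The maximum is positive, and it is attained because the determinant grows polynomially in $|S_i|$.
2. Query each $x$ exactly $\mu_i(x)$ times. Let $\hat g_i\in\mathcal V$ be the least-squares fit to these fresh observations only.
3. Partition $A_i$ by Lemma 4.3, and take a maximizer of $\hat g_i$ in each cell. Run MOSS on these candidates for $4^i$ times as many rounds as there are candidates. Let $z_i$ be the point played in a uniformly random one of these rounds. Query $z_i$ another $4^i$ times, with sample mean $v_i$.
4. Put $A_{i+1}=\{z_i\}\cup\{x\in A_i:\hat g_i(x)\ge v_i-(J-i)2^{-i}\}$.

The output is $z_J$.

**Estimation error.** Write $K_i=K_{\mathcal V}^{\mu_i}$. Adding $x$ to $S_i$ multiplies the determinant by $1+4^iK_i(x,x)$, and removing $s$ multiplies it by $1-4^iK_i(s,s)$. Optimality of $S_i$ gives

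$$K_i(x,x)\le4^{-i}\quad(x\in A_i),\qquad K_i(s,s)\ge4^{-i}/2\quad(s\in S_i).\tag{6}$$

Given the earlier phases, the error $e_i=\hat g_i-g$ is a centered Gaussian element of $\mathcal V$ with covariance $\sigma^2K_i$, and the partition of $A_i$ is fixed. Let $\mathbb E_i$ denote this conditional expectation. By Lemma 4.3 and (6), each cell $Q$ satisfies

$$\mathbb E_i\max_Q|e_i|\le\lambda\sigma2^{-i}.\tag{7}$$

**Quality of $z_i$.** Let $x_i^*$ maximize $g$ on $A_i$, and let $Q$ be its cell. The candidate from $Q$ has value at least $g(x_i^*)-2\max_Q|e_i|$. By (7) and the MOSS bound, $\mathbb E_i[g(x_i^*)-g(z_i)]\le C2^{-i}$.

Put $\xi_i=v_i-g(z_i)$. If $x_i^*$ is eliminated, then $z_i$ remains. In all cases, therefore,

$$g(x_i^*)-g(x_{i+1}^*)\le\big(\xi_i-e_i(x_i^*)-(J-i)2^{-i}\big)_+.$$

The variable $\xi_i-e_i(x_i^*)$ is conditionally centered Gaussian with variance at most $2\sigma^24^{-i}$. The right side thus has mean at most $C2^{-i}e^{-(J-i)^2/(4\sigma^2)}$, and these means sum to $O(2^{-J})$. We conclude that

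$$\mathbb E\Delta(z_i)\le C2^{-i}.\tag{8}$$

This proves the bound on the output. Since there are at most $2\kappa D$ candidates, it also bounds the expected regret of step 3 in phase $i$ by $CD2^i$.

**Cost of the designs.** We first show that each cell $Q$ of $A_i$ contains at most $16\lambda^2$ points of $S_{i+1}$, counted with multiplicity. For such a point $s$, apply (6) and Lemma 4.3 with $p=K_{i+1}(s,\cdot)$:

$$4^{-2i-3}\le K_{i+1}(s,s)^2\le\lambda^2\int K_{i+1}(s,y)^2\,d\pi_Q(y).$$

For $y\in A_i$, the reproducing property and $\mu_{i+1}\ge\mu_i$ give

$$4^{i+1}\sum_{s\in S_{i+1}}K_{i+1}(s,y)^2\le K_{i+1}(y,y)\le K_i(y,y)\le4^{-i}.$$

Summing the first inequality over the points $s$ in $Q$ proves the claim. In particular, $|S_{i+1}|\le CD$.

Every $s\in A_{i+1}$ satisfies $\Delta(s)\le\Delta(z_i)+|\xi_i|+(J-i)2^{-i}+|e_i(s)|$. By the claim, (7) and (8),

$$\mathbb E\sum_{s\in S_{i+1}}\Delta(s)\le CD(J-i+1)2^{-i}.$$

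Also $|S_0|\le2D$, by (6) and $\sum_{s\in S_0}K_0(s,s)=D$. Each point of $S_i$ accounts for $4^i$ queries in each of the phases $i,\dots,J$. The total expected regret is therefore at most

$$CD\sum_{i=0}^J(J-i+2)^22^i\le C'D2^J\le2C'D/\epsilon.\qquad∎$$

### A.4 Proof of Lemma 4.5

All the spaces below are doubling by Lemma C.3. Let $r=\lceil3/c\rceil$.

For part 1, use the polynomials of degree at most $C_0L_T$, with Lemma C.1 and (F4). For part 2, use the polynomials of degree at most $r$. By Lemma C.1 and Cauchy's estimates, the Taylor remainder at the given point is $O(T^{-3})$ uniformly over $\mathcal H(B)$.

For part 3, let $m=m(f)$. By (F2), we can fix for each $x\in A$ a representation $x=\zeta_j(s)+v$ with $s\in[-1,1]^m$ and $\|v\|\le T^{-c}$. Split $A$ according to $j$. The functions $(s,v)\mapsto g(\zeta_j(s)+v)$, for $g\in\mathcal H(B)$, are holomorphic and uniformly bounded on a fixed complex neighborhood of $[-1,1]^m\times\{0\}$. Expand them in $v$ to order $r$, and approximate each coefficient by (F3) with degree $n=\lceil C\ln T\rceil$. The error is $O(T^{-3})$, and the result lies in

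$$\operatorname{span}\{s^\alpha v^{\alpha'}:|\alpha|/n+|\alpha'|/r\le2\}.$$

The direct sum of these spaces over $j$ has dimension $O((\ln T)^m)$.

If $Z_f$ is algebraic, write instead $x=z+v$ with $z\in Z_f$. Replace $g$ by its Taylor polynomial of degree $n=\lfloor C_0L_T\rfloor$, which is uniformly bounded on the neighborhood in Lemma C.1. Then truncate in $v$ at order $r$. The result lies in the same span with $z$ in place of $s$, and this space has dimension $O(L_T^m)$ on $A$ by (F4). ∎

## B Proofs of Theorems in Section 3

Let $N$ be the largest odd integer not exceeding $c_*L_T$, and let $p_z$ be the bumps of Lemma C.2. We choose the constant $c_*>0$, depending only on $d$ and $k$, so small that Lemmas C.1 and C.2 give

$$\|p_zG\|_\circ\le T^{1/10}\|G\|_\circ\qquad\text{whenever }\deg G\le(C_0+1)L_T.\tag{9}$$

We also require $c_*\le1/10$ and $4C_1c_*\le1/10$.

We first recover the worst-case lower bound in all our settings:

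$$\mathcal R_T^{\max}=\Omega\Big(\sqrt{TL_T^d}\Big).\tag{10}$$

We may assume that $\mathcal R_T^{\max}\le T^{2/3}$. Let $\epsilon=8\max\{\mathcal R_T^{\max},\sigma\sqrt T\}/T$. Use bumps in the first $d$ coordinates, centered at the $\Theta(N^d)$ grid points with $\|z\|\le1/2$. By (9), Lemma 4.1 applies to $f=0$, $\tau=T$ and $q_z=\epsilon\psi p_z/\min_{\mathcal X}\psi$. Summing over $z$ gives $cN^d\le CT\epsilon^2$, which proves (10).

### B.1 Proof of Theorem 3.1

In this proof, constants may depend on $f$. By (10), we can take $\epsilon=CU_T/T$ in Lemma 4.1, and $T^{-1/2}\le\epsilon=O(T^{-1/3})$. Let $M$ and $x^\circ$ be the given manifold and point.

**A function whose square is bounded by the gap.** Consider the vector fields $x_i\partial_j-x_j\partial_i$ on the hypersphere, or $(1-x_i^2)\partial_i$ on the hypercube. Their flows preserve $\mathcal X$, and they span the tangent space at $x^\circ$. The Hessian of $\Delta_f$ at $x^\circ$ is positive semidefinite and nonzero, so one of these fields, $X$, has $X^2\Delta_f(x^\circ)>0$.

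Put $h=X\Delta_f$. Taylor's formula along the flow gives $0\le\Delta_f+th+Ct^2$ for all real $t$. Hence

$$h^2\le4C\Delta_f\quad\text{on }\mathcal X.\tag{11}$$

For $y\in M$ near $x^\circ$ and small $t>0$, the point $y(t)$ reached by the flow at time $t$ satisfies

$$\Delta_f(y(t))\le Ct^2,\qquad h(y(t))\ge ct.\tag{12}$$

**The perturbations.** Write $f=\psi F$ with $\|F\|_\circ\le B$, and let $\bar F$ be the Taylor polynomial of $F$ of degree $\lfloor C_0L_T\rfloor$. Put

$$\bar h=-X(\psi\bar F)=\psi G,\qquad G=-X\bar F-(X\ln\psi)\bar F.$$

The function $G$ is a polynomial of degree at most $C_0L_T+3$. By Lemma C.1 and Cauchy's estimates, $\|G\|_\circ\le T^{o(1)}$ and $|\bar h-h|=O(T^{-3})$ on $\mathcal X$.

Some $m$ of the ambient coordinates form a chart of $M$ near $x^\circ$, and we take bumps in these coordinates. At least $cN^m$ grid points $z$ are the coordinates of points $y_z\in M$ at which (12) holds. (If $m=0$, there is one bump, equal to $1$.) For a large constant $\Gamma$, define

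$$q_z=\Gamma\sqrt\epsilon\,p_z\bar h.$$

By (9), $\|q_z\|_k\le T^{-1/6+1/10+o(1)}$. Since $\|f\|_k<B$, we have $f+q_z\in\mathcal H(B)$ for large $T$.

At the point $y_z(\sqrt\epsilon)$ we have $p_z\ge2^{-m}$, because $\sqrt\epsilon=o(1/N)$. By (12), at this point

$$q_z\ge\Gamma2^{-m-1}c\,\epsilon\ge\Delta_f+\epsilon.$$

Lemma 4.1 therefore applies to every $q_z$, with $\tau=T$.

**Summation.** Lemma C.2 and (11) give $\sum_zq_z^2\le C\epsilon(\Delta_f+T^{-6})$ on $\mathcal X$. Hence

$$cN^m\le\sum_z\mathbb E_f\sum_{t\le T}q_z(x_t)^2\le C\epsilon\big(\mathcal R_T(f)+T^{-5}\big).$$

Substituting $N=\Theta(L_T)$ and $\epsilon=CU_T/T$ proves the theorem. ∎

### B.2 Proof of Theorem 3.2

We analyze the algorithm of Section 4.3. By Lemma C.1, the elements of $\mathcal H(B)$ are uniformly Lipschitz. Gaussian tail bounds then show that the event $H=\{\|\hat f-f\|_\infty\le\eta\}$ has probability $1-O(1/T)$, uniformly in $f$. Stage 1 and the complement of $H$ together contribute $O(\sqrt T)$ to the regret.

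On $H$, the set $A$ contains the best point of $\mathcal X_T$, whose gap is $O(1/T)$, and $\Delta_f\le5\eta$ on $A$. Applying Lemma 4.4 conditionally to Stages 2 and 3, we obtain

$$\mathcal R_T(f)\le C\sqrt T+C\,\mathbb E_f\Big[\mathbf 1_H\Big(\frac{TD(A)}{U_T}+\sqrt{TD(A')}+T\min_{A'}\Delta_f\Big)\Big].\tag{13}$$

The terms involving $A'$ are omitted if Stage 3 is not reached.

**Worst case.** By Lemma 4.5, the first two terms in the expectation are $O(TL_T^d/U_T+\sqrt{TL_T^d})=O(U_T)$. Since $\hat x\in A'$, the third is at most $T\Delta_f(\hat x)$, which contributes $O(U_T)$ by Lemma 4.4. These bounds are uniform over $\mathcal H(B)$.

**Fixed function.** Each $\mathcal G_r$ is closed under uniform convergence. Indeed, if $g_n\to g$ uniformly, then $\Delta_{g_n}\to\Delta_g$, and every limit point of maximizers of the $g_n$ maximizes $g$.

By (F1), there is a least $r$ with $f\in\mathcal G_r$. The function $f$ has positive distance from each of $\mathcal G_1,\dots,\mathcal G_{r-1}$. Hence $\hat r=r$ on $H$ for all large $T$.

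On $H$, every point of $A$ lies within distance $r(5\eta)^{1/r}$ of $Z_f$. For large $T$, this distance is at most $\eta^{1/(2r)}-1/T$. It follows that $A'$ contains a point within $1/T$ of $Z_f$, so the third term in (13) is $O(1)$. Parts 2 and 3 of Lemma 4.5 apply with $c=1/(20dr)$. They give $D(A')=O_f(1)$ and the two bounds on $D(A)$, and substitution into (13) proves the theorem. ∎

### B.3 Proof of Theorem 3.3

Sufficiency is Theorem 3.2. The first condition in (3) is necessary by (10). The third is necessary by Theorem 3.1, applied to $f_{m,0}$ from (2).

For the second, apply Lemma C.4 to the family $f_{m,b}$. It gives an open interval of values of $b$ on which $\mathcal R_T(f_{m,b})\le MV_T$ for all $T$. Put $\rho=\max\{MV_T,T^{1/4}\}$. For large $T$, the interval contains two points at distance $\gamma/\sqrt\rho$, with $\gamma$ from Lemma C.5. That lemma, with $p=1$, gives $T<\rho^2/\gamma^3$. Hence $V_T=\Omega(\sqrt T)$. ∎

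### B.4 Proof of Theorem 3.4

Constant functions incur no regret, and all others have $m(f)\le d-1$. Theorem 3.2 therefore gives the positive statements. Theorem 3.1, applied to $f_{d-1,0}$, rules out $d\ge3$ for both kernels.

It remains to treat the SE kernel with $d=2$. Suppose that some algorithm has $\mathcal R_T^{\max}=O(\sqrt TL_T)$ and $\mathcal R_T(f)=O_f(\sqrt T)$ for all $f\in\mathcal H(B)$. We take $\epsilon=CL_T/\sqrt T$ in Lemma 4.1.

**A family of ridges.** For a real power series $b(t)=\sum_nb_nt^n$, let $\|b\|_*=\sum_nn!\,|b_n|$. On the closed ball $\|b\|_*\le1/2$, define

$$f_b(x)=-c_0\psi(x)\big(x_2-b(x_1)\big)^2.$$

We have $\|x^\alpha\|_\circ^2=\alpha!(\theta/2)^{|\alpha|}$ and $(n+n')!\le2^{n+n'}n!\,n'!$. Thus $\|x_1^{n+n'}\|_\circ\le Cn!\,n'!$ and $\|x_2x_1^n\|_\circ\le Cn!$. For small $c_0$, all $f_b$ therefore lie in $\mathcal H(B/2)$. Each has maximum $0$, attained at some point with any prescribed $x_1\in[-3/4,3/4]$.

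By Lemma C.4, there are a nonempty open set $\mathcal U$ of series and a constant $M$ with $\mathcal R_T(f_b)\le M\sqrt T$ for all $b\in\mathcal U$ and all $T$. For every sufficiently large odd $\ell$, this set contains a polynomial $b^\circ$ of degree exactly $\ell$. Fix such $\ell$ and $b^\circ$. Below, the constants $C$ do not depend on $\ell$ or $b^\circ$, whereas $C_\ell$ and the $o(1)$ terms may.

**A rarely sampled part of the ridge.** Use bumps $p_z(x_1)$ centered at the $K=\Theta(L_T)$ grid points in $[-1/2,1/2]$. Let $C_2$ bound $\sum_zp_z^2$. With $\gamma$ from Lemma C.5, put

$$\rho=\frac{2C_2M\sqrt T}{K},\qquad\delta=\frac{\gamma}{\sqrt\rho},\qquad b_\xi=b^\circ+\delta\sum_z\xi_zp_z\quad\big(\xi\in\{0,1\}^K\big).$$

We have $\delta=T^{-1/4+o(1)}$ and $\|p_z\|_*\le C^NN!\le T^{1/10+o(1)}$. Hence all $b_\xi$ lie in $\mathcal U$ for large $T$, and each $f=f_{b_\xi}$ satisfies

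$$\sum_z\mathbb E_f\sum_t(p_z^2\Delta_f)(x_t)\le C_2M\sqrt T.$$

Average this over the edges of the cube $\{0,1\}^K$. We find some $z$, and two vectors that differ only at $z$, for which both of the corresponding terms are at most $\rho$. Let $f$ be the function of one of these vectors. Lemma C.5 gives

$$\mathbb P_f\Big(\sum_tp_z(x_t)^4\ge\rho^2/\gamma^3\Big)\le1/16.$$

Let $\tau$ be the first time at which this sum reaches $\rho^2/\gamma^3$ or the regret reaches $16M\sqrt T$, with $\tau=T$ if neither happens. By Markov's inequality, $\mathbb P_f(\tau<T)\le1/8$.

**Many bumps in that part.** For $i=1,\dots,\ell$, put $z_i=z+i/(\ell N)$ and $g_i(t)=\phi_{\ell N}(t-z_i)$, with $\phi$ as in Lemma C.2. Repeated division by $b^\circ$ gives

$$g_i=\sum_{j<N}r_{ij}\,(b^\circ)^j,\qquad\deg r_{ij}<\ell.$$

To bound the remainders, take a circle about the origin that encloses the zeros of $b^\circ$ and on which $|b^\circ|\ge1$. The remainder modulo $b^\circ$ is the Hermite interpolant at those zeros. Thus both remainder and quotient are bounded operators for the supremum norm on the circle, uniformly in the degree. It follows that all coefficients of the $r_{ij}$ have absolute value at most $C_\ell^N=T^{o(1)}$. This last step uses $N=o(\ln T)$, which is specific to the SE kernel.

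Put $P_i(x)=\sum_jr_{ij}(x_1)x_2^j$. This polynomial has degree at most $N+\ell$, and on $\mathcal X$,

$$|P_i(x)-g_i(x_1)|^2\le T^{o(1)}\big(x_2-b^\circ(x_1)\big)^2\le T^{o(1)}\big(\Delta_f(x)+\delta^2\big).\tag{14}$$

Define $q_i=8\epsilon\psi p_z^2P_i/\min_{\mathcal X}\psi$. The polynomial $p_z^2P_i$ has degree at most $4N$ for large $T$, so Lemma C.1 gives $\|q_i\|_k\le\epsilon T^{1/10+o(1)}=o(1)$. At a maximizer of $f$ with first coordinate $z_i$, we have $p_z\ge1/2$ by Lemma C.2 and $P_i\ge1/2$ by (14). Hence $q_i\ge\epsilon$ there, and Lemma 4.1 applies to each $q_i$.

Since $\sum_ig_i^2\le C$, inequality (14) gives

$$\sum_iq_i^2\le C\epsilon^2p_z^4+\epsilon^2T^{o(1)}(\Delta_f+\delta^2).$$

Summing up to time $\tau$, we obtain

$$\frac{\ell\sigma^2}{16}\le C\epsilon^2\Big(\frac{\rho^2}{\gamma^3}+1\Big)+\epsilon^2T^{1/2+o(1)}\le C+o(1).$$

The final constant does not depend on $\ell$. Choosing $\ell$ large and letting $T\to\infty$ gives a contradiction. ∎

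## C Helper Lemmas

### C.1 Polynomials

For a polynomial $p$, let $|p|_1$ be the sum of the absolute values of its coefficients.

**Lemma C.1.** *There are a complex neighborhood $\mathcal O$ of $\mathcal X$ and constants $C_0,C_1$ such that the following hold for large $T$.*

1. *If $\|F\|_\circ\le B$, then $F$ and $\psi F$ are holomorphic and uniformly bounded on $\mathcal O$. On $\mathcal O$, each is within $T^{-3}$ of its Taylor polynomial of degree $\lfloor C_0L_T\rfloor$ at the origin.*
2. *For polynomials with $\deg G\le(C_0+1)L_T$ and $\deg p\le L_T$,*
$$\|\partial_iG\|_\circ\le C_1L_T\|G\|_\circ,\qquad\|pG\|_\circ\le|p|_1\,T^{C_1\deg p/L_T}\|G\|_\circ.$$

*Proof.* By Cauchy–Schwarz, the homogeneous part of $F$ of degree $n$ is at most $B\sqrt{a_n}\|z\|^n$ in modulus at a complex point $z$. For the RQ kernel, this decays geometrically on a ball of radius greater than $1$. For the SE kernel, Cauchy–Schwarz also bounds $|F(z)|$ and $|\psi F(z)|$ by $Be^{2\|z\|^2/\theta}$. Cauchy's estimate at radius $\sqrt n$ then bounds their homogeneous parts by $B(C/\sqrt n)^n$ on any fixed ball. Summing the tails proves part 1.

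The monomials are orthogonal for $\|\cdot\|_\circ$. For $|\alpha|=n$,

$$\|x_ix^\alpha\|_\circ^2\le\frac{a_n}{a_{n+1}}\|x^\alpha\|_\circ^2,\qquad\|\partial_ix^\alpha\|_\circ^2\le n^2\frac{a_n}{a_{n-1}}\|x^\alpha\|_\circ^2.$$

The ratio $a_n/a_{n-1}$ is bounded for both kernels. For $n=O(L_T)$, the ratio $a_n/a_{n+1}$ is $O(L_T)$ for SE and $O(1)$ for RQ, so it is at most $T^{2C_1/L_T}$ in both cases. Part 2 follows by the triangle inequality. ∎

**Lemma C.2.** *For odd $N$, let $\phi_N(t)=\sin(N\arcsin(t/2))/(Nt/2)$. For a grid point $z\in(N^{-1}\mathbb Z\cap[-1,1])^m$, let $p_z(y)=\prod_{i\le m}\phi_N(y_i-z_i)$. Then $p_z$ is a polynomial of degree at most $mN$ with $|p_z|_1\le C^N$. For $y\in[-1,1]^m$,*

$$|p_z(y)|\le1,\qquad\sum_zp_z(y)^2\le C,\qquad p_z(y)\ge2^{-m}\ \text{ if }\|y-z\|_\infty\le1/N.$$

*The constant $C$ depends only on $m$.*

*Proof.* Up to sign, the numerator of $\phi_N$ is the Chebyshev polynomial of degree $N$ evaluated at $t/2$. This gives the degree and coefficient bounds. For $|t|\le2$ we have $|\phi_N(t)|\le\min\{1,2/(N|t|)\}$, which gives the first two inequalities. The third follows from $\sin u\ge2u/\pi$ on $[0,\pi/2]$. ∎

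**Lemma C.3.** *Let $y_1,\dots,y_n$ be real functions on a finite set $A$, with $n\le2d+2$, and let $w_1,\dots,w_n>0$. The span of the monomials $y^\alpha$ with $\sum_iw_i\alpha_i\le1$ is doubling. Restrictions of doubling spaces, and direct sums over disjoint sets, are doubling.*

*Proof.* Fix $S\subset A$. Order the exponents by the weighted degree $\sum_iw_i\alpha_i$, breaking ties lexicographically. Call $\alpha$ *standard* if $y^\alpha|_S$ is not a linear combination of earlier monomials. The standard monomials of weighted degree at most $t$ form a basis, on $S$, of the span of all monomials of weighted degree at most $t$.

A multiple of a nonstandard monomial is nonstandard. Hence the map $\alpha\mapsto\lfloor\alpha/4\rfloor$ sends standard exponents of weighted degree at most $4$ to standard exponents of weighted degree at most $1$. This map is at most $4^n$-to-one, which proves the first statement. The second follows directly from the definition. ∎

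### C.2 Families of Reward Functions

**Lemma C.4.** *Let $b\mapsto f_b$ be a continuous map from a nonempty complete metric space into $C(\mathcal X)$. Suppose that $\mathcal R_T(f_b)=O_b(V_T)$ for every $b$. Then there are a constant $M$ and a nonempty open set on which $\mathcal R_T(f_b)\le MV_T$ for all $T$.*

*Proof.* By (1), each map $b\mapsto\mathcal R_T(f_b)$ is continuous. The sets $\{b:\mathcal R_T(f_b)\le MV_T\text{ for all }T\}$, for $M=1,2,\dots$, are therefore closed, and they cover the space. By Baire's theorem, one of them has an interior point. ∎

**Lemma C.5.** *There is $\gamma\in(0,1)$, depending only on $c_0,\psi,\mathcal X,\sigma$, with the following property. Let $\rho\ge1$ and $\delta=\gamma/\sqrt\rho$. Let $u,s,p$ be continuous functions on $\mathcal X$ with $s\ge0$ and $|p|\le1$. Suppose that*

$$f=-c_0\psi\,(u^2+s)\qquad\text{and}\qquad g=-c_0\psi\,\big((u+\delta p)^2+s\big)$$

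*both have maximum $0$, and that $\mathbb E_f\sum_t(p^2\Delta_f)(x_t)\le\rho$ and $\mathbb E_g\sum_t(p^2\Delta_g)(x_t)\le\rho$. Then*

$$\mathbb P_f\Big(\sum_{t\le T}p(x_t)^4\ge\rho^2/\gamma^3\Big)\le\frac1{16}.$$

*Proof.* Expanding the squares gives

$$\Delta_f+\Delta_g\ge c\delta^2p^2,\qquad(f-g)^2\le C(\delta^2p^2\Delta_f+\delta^4p^4).$$

Let $H$ be the event in the statement. Let $\tau$ be the first time at which the sum reaches $\rho^2/\gamma^3$, with $\tau=T$ if it never does. Then

$$\mathbb E_f\sum_{t\le\tau}(f-g)(x_t)^2\le C\big(\delta^2\rho+\delta^4(\rho^2/\gamma^3+1)\big)\le3C\gamma.$$

By (1), the two laws up to time $\tau$ differ by at most $C'\sqrt\gamma$ in total variation.

On $H$ we have $\sum_{t\le\tau}(p^2(\Delta_f+\Delta_g))(x_t)\ge c\rho/\gamma$. So one of the two sums $\sum_{t\le\tau}(p^2\Delta_f)(x_t)$ and $\sum_{t\le\tau}(p^2\Delta_g)(x_t)$ is at least $c\rho/(2\gamma)$. Apply Markov's inequality to the first under $f$ and to the second under $g$, and transfer the second bound to $f$. This gives $\mathbb P_f(H)\le4\gamma/c+C'\sqrt\gamma$, which is at most $1/16$ for small $\gamma$. ∎
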